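\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\Q{\mathbb{Q}}
\newcommand\N{\mathbb{N}}
\newcommand\ul{\underline}
\renewcommand\phi{\varphi}
\renewcommand\epsilon{\varepsilon}
\DeclareMathOperator\conv{conv}
\DeclareMathOperator\Tr{Tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Ex}[equation]{Example}
\newtheorem{Question}[equation]{Question}
\newtheorem{Rem}[equation]{Remark}

\begin{document}
\title{Polynomial Images and Projections of Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a semialgebraic set $S$ and a degree $d$, we ask whether the closed convex hull of $f(S)$ is the projection of a spectrahedron for every polynomial map $f$ of degree at most $d$. We complete the answer for all semialgebraic sets when $d\geq4$, and for all polyhedra in every degree. For $d=4,5$ it is positive exactly if the closure of $S$ is the union of finitely many affine planes and a set of dimension at most one. For $d\geq2$ and a polytope of dimension $n\geq2$ it is positive exactly if $d=2$ and $n\leq3$. In particular, the cone of copositive ternary cubics is not the projection of a spectrahedron. For $d=3$ and a convex body of dimension at least two we prove necessary conditions: the body must be strictly convex, have $C^1$ boundary, and have dimension at most three.
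\end{abstract}

\maketitle

\section{Introduction}

\textit{Semidefinite programming} optimizes linear functions over \textit{spectrahedra} and their projections. Its use in polynomial optimization rests on the cone $P_d(S)$ of polynomials of degree at most $d$ that are nonnegative on a set $S$. If this cone is the projection of a spectrahedron, then a single system of linear matrix inequalities computes the exact infimum on $S$ of every such polynomial. An equivalent condition is that every image of $S$ under a polynomial map of degree at most $d$ has a closed convex hull which is the projection of a spectrahedron.

One would thus like to know the pairs $(S,d)$ with this property. Gouveia and Netzer \cite[Section 3.3]{GN} derive a list of them from one principle. It includes certain curves in every degree, the plane in degree four (see also Henrion \cite{Hen}), and polyhedra of dimension at most three in degree two (see also Anstreicher and Burer \cite{AB}). The last two cases come from theorems of Hilbert and of Diananda \cite{Dia}. Scheiderer \cite{Sch1} later extended the first case to all semialgebraic sets of dimension one. The conjecture of Helton and Nie \cite{HN} predicted that every pair belongs on the list.

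Scheiderer \cite{Sch2} disproved the conjecture. He showed that a set $S\subseteq\R^n$ with nonempty interior fails if $n\geq3$ and $d\geq4$, or if $n=2$ and $d\geq6$. Bodirsky, Kummer and Thom \cite{BKT} proved that the copositive matrices of size at least five do not form the projection of a spectrahedron, which excludes simplices of dimension at least four in all degrees $d\geq2$. Nishijima \cite{Nis} carried this over to symmetric cones of rank at least five. These results leave open quartics and quintics on surfaces, even on a disk, and cubics on a triangle or a tetrahedron. Scheiderer's argument magnifies $S$ at an interior point, where it uses a globally nonnegative polynomial that is not a sum of squares. In the cases just named there is no such polynomial.

We show that the list is already complete in degrees at least four, and that for polyhedra it is complete in every degree, apart from cylinders over its members. After fixing notation we recall in Section 3 the known constructions, and the sums of squares representations that any construction must produce.

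Section 4 contains three obstructions to such representations. They come from small circles on a surface, from a quartic on a half-plane, and from a family of cubics on a quadrant. Unlike the obstructions in \cite[Section 4]{GN}, which concern Lasserre and theta body relaxations, they exclude every description as the projection of a spectrahedron.

In Section 5 we deduce the classification. For $d=4,5$ and any semialgebraic set $S$, the cone $P_d(S)$ is the projection of a spectrahedron if and only if the closure of $S$ consists of finitely many whole affine planes and a set of dimension at most one (Theorem \ref{main1}). So the property that Hilbert's theorem gives to the plane is lost if the plane is bent, or if an arbitrarily small disk is removed. Theorem \ref{main2} treats all polyhedra, and settles the four remaining cases for copositive forms. Finally we prove that cubics fail on every convex body of dimension at least four, and on every convex body of dimension two or three whose boundary has a segment or a corner (Theorem \ref{main3}). We do not classify general curved sets in degrees two and three.

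\section{Notation}

We write $\R[\ul X]_d$ for the space of real polynomials of degree at most $d$ in $\ul X=(X_1,\ldots,X_n)$. For $S\subseteq\R^n$ let
$$P_d(S):=\{f\in\R[\ul X]_d\mid f\geq0\mbox{ on }S\}.$$
If $W$ is a vector space of real functions, $\sum W^2$ is the set of finite sums of squares of its elements. For a basis $w=(w_1,\ldots,w_k)$ of $W$, these are the functions $w^TGw=|G^{1/2}w|^2$ with a positive semidefinite matrix $G\succeq0$. Here $|\cdot|$ is the Euclidean norm.

The projection of a spectrahedron is a set $\{x\mid\exists y\ \mathcal A(x,y)\succeq0\}$, where $\mathcal A$ is a symmetric matrix with affine linear entries. From now on we call it a \textit{shadow}. Finite intersections, sums, linear images and linear preimages of shadows are shadows.

\begin{Rem}\label{basic}
We have $P_d(S)=P_d(\overline S)$ and $P_d(S\cup T)=P_d(S)\cap P_d(T)$. If $P_d(S)$ is a shadow, then so is $P_e(\pi(S))$ for every $e\leq d$ and every affine map $\pi$, since it is the preimage of $P_d(S)$ under $f\mapsto f\circ\pi$. In particular the ambient affine space of $S$ is irrelevant.
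\end{Rem}

A \textit{plane} is a two-dimensional affine subspace. A \textit{convex body} in $\R^n$ is a compact convex set with nonempty interior. It is \textit{strictly convex} if its boundary contains no segment. A \textit{Nash manifold} is a semialgebraic real analytic submanifold of $\R^n$.

We use standard facts on semialgebraic sets, see \cite{BCR}. Such a set is a finite disjoint union of connected Nash manifolds, and $\dim(\overline T\setminus T)<\dim T$ for nonempty $T$. Semialgebraic functions are not assumed to be continuous. On a Nash manifold they are analytic outside a closed semialgebraic subset of smaller dimension.

\section{The known constructions revisited}

The results of this section are known, or are direct consequences of known results.

\subsection{Polynomial Images}

By \cite[Proposition 3.10]{GN}, if $P_d(S)$ is a shadow, then so is $\overline{\conv(f(S))}$ for every polynomial map $f$ of degree at most $d$. The converse holds as well. If $f$ lists all nonconstant monomials of degree at most $d$, then $P_d(S)$ is the cone of affine functions nonnegative on $\overline{\conv(f(S))}$, and \cite[Proposition 3.3]{GN} applies. We therefore work with $P_d(S)$ only. Scheiderer's theorems take the following form.

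\begin{Thm}\label{sch}
Let $S\subseteq\R^n$ be semialgebraic.
\begin{itemize}
\item[(i)] If $\dim S\leq1$, then $P_d(S)$ is a shadow for all $d$.
\item[(ii)] If $\dim S\geq3$ and $d\geq4$, or if $\dim S\geq2$ and $d\geq6$, then $P_d(S)$ is not a shadow.
\end{itemize}
\end{Thm}

Part (i) follows from \cite[Theorem 6.1]{Sch1}. Part (ii) is proved in \cite[Section 4]{Sch2} for sets with nonempty interior. The general case follows from Remark \ref{basic}, because a set of dimension at least $k$ has a linear image in $\R^k$ with nonempty interior. We need three more positive cases.

\begin{Prop}\label{positive}
The cone $P_d(S)$ is a shadow in the following cases:
\begin{itemize}
\item[(i)] $S$ is a plane and $d\leq5$.
\item[(ii)] $S=\R^k\times I$, where $I$ is a point, a segment or a half-line, and $d\leq3$.
\item[(iii)] $S=\R^k\times\Pi$, where $\Pi$ is a polyhedron of dimension at most three, and $d\leq2$.
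\end{itemize}
\end{Prop}

\begin{proof}
A nonzero globally nonnegative polynomial has even degree. So (i) follows from Hilbert's theorem that nonnegative quartics in two variables are sums of squares. If $I$ is a point, (ii) follows from the same fact for quadratic polynomials.

Now let $I$ be $[0,\infty)$ or $[0,1]$. A cubic $f(x,s)$ that is nonnegative on $\R^k\times I$ has degree at most two in $x$. Such polynomials can be written uniquely as $(1,x)^TM(s)(1,x)$, with $M$ symmetric of degree at most three. Nonnegativity means that the matrix polynomial
$$M(\tau^2),\qquad\mbox{respectively}\qquad(1+\tau^2)^3M\bigl(\tau^2/(1+\tau^2)\bigr),$$
is positive semidefinite for all $\tau\in\R$. A univariate matrix polynomial with this property equals $B^TB$ for a rectangular matrix polynomial $B$, see \cite{CLR}. Here $\deg B\leq3$. So the condition says that the matrix equals $\sum_{i,j=0}^3G_{ij}\tau^{i+j}$ for some block matrix $(G_{ij})\succeq0$. This proves (ii).

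In (iii) assume that $\Pi\subseteq\R^r$ has nonempty interior, with $r\leq3$. Then $P_2(\Pi)$ is the cone of quadratic forms nonnegative on a polyhedral cone in $\R^{r+1}$. It is a shadow by \cite[Corollary 3.17 and Proposition 3.3]{GN}. Write $f\in P_2(S)$ as $x^TAx+2x^Tb(y)+c(y)$, with $b$ affine linear. Then $A\succeq0$, and $b(y)$ lies in the range of $A$ for all $y\in\Pi$. So $b=Aa$ with $a$ affine linear, and
$$f=(x+a(y))^TA(x+a(y))+g(y),\qquad g\in P_2(\Pi).$$
Thus $P_2(S)=\sum\R[\ul X]_1^2+P_2(\Pi)$ is a shadow.
\end{proof}

\subsection{Sums of Squares}

The following criterion is due to Scheiderer \cite{Sch2}, and is closely related to the factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT}. We use it in the form given by Fawzi \cite{Faw}.

\begin{Prop}\label{sos}
Let $S\subseteq\R^n$ be semialgebraic and let $V\subseteq\R[\ul X]$ be a finite dimensional subspace. Suppose that $P=\{f\in V\mid f\geq0\mbox{ on }S\}$ is a shadow. Then there is a finite dimensional space $W$ of semialgebraic functions on $S$ such that $f|_S\in\sum W^2$ for all $f\in P$.
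\end{Prop}

\begin{proof}
Inside its linear span we can write $P=\{f\mid\exists y\ \mathcal A(f,y)\succeq0\}$, where $\mathcal A$ is positive definite at some point \cite[Section 3.1]{GN}. For $x\in S$ the linear function $f\mapsto f(x)$ is nonnegative on $P$. By semidefinite duality \cite[Proposition 3.1]{GN} there are $U(x)\succeq0$ and $r(x)\geq0$ with
$$f(x)=\Tr\bigl(U(x)\mathcal A(f,y)\bigr)+r(x)$$
identically in $(f,y)$. This is a semialgebraic condition on $(x,U,r)$, so $U$ and $r$ can be chosen as semialgebraic functions of $x$. If $\mathcal A(f,y)\succeq0$, the trace is the sum of the squared entries of $U(x)^{1/2}\mathcal A(f,y)^{1/2}$. So let $W$ be spanned by $\sqrt r$ and the entries of $U^{1/2}$.
\end{proof}

The finite dimension of $W$ allows us to pass to limits.

\begin{Lemma}\label{limit}
Let $w=(w_1,\ldots,w_k)$ be a basis of a space $W$ of functions on a set $\Omega$, and let $G_t\succeq0$ be $k\times k$-matrices. Suppose that for each $p\in\Omega$ we have vectors $w_t(p)$, defined for small $t>0$, such that
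$$w_t(p)\to w(p)\quad\mbox{and}\quad w_t(p)^TG_tw_t(p)\to f(p)\qquad(t\to0).$$
Then $G_t$ stays bounded as $t\to0$, and $f\in\sum W^2$. In particular, $\sum W^2$ is closed under pointwise limits.
\end{Lemma}

\begin{proof}
Choose $p_1,\ldots,p_k$ such that the vectors $w(p_i)$ are linearly independent. The matrix $E_t$ with columns $w_t(p_i)$ converges to an invertible matrix. The matrices $E_t^TG_tE_t$ are positive semidefinite with convergent diagonal, so they are bounded. Hence $G_t$ is bounded, and any limit point $G$ satisfies $f=w^TGw$.
\end{proof}

\section{Obstructions to all constructions}

We now exhibit families of nonnegative polynomials of low degree that no single space $W$ can represent. As in \cite{Sch2,Faw}, we first choose a place where the functions in $W$ are well behaved, and only then choose the polynomials.

\subsection{Small Circles}

The first obstruction concerns sums of squares that are very small on a small circle.

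\begin{Lemma}\label{circle}
Let $W$ be a finite dimensional space of analytic functions on a neighborhood of $0\in\R^2$, and let $f_t\in\sum W^2$ converge pointwise as $t\to0$. Suppose that
$$\lim_{t\to0}t^{-5}f_t(t\cos\theta,t\sin\theta)=g(\cos\theta,\sin\theta)+c$$
for all $\theta$, where $c\in\R$ and $g$ is a real binary form of degree five. Then $x^2+y^2$ divides $g$.
\end{Lemma}

\begin{proof}
Write $f_t=|h_t|^2$ with $h_t=G_t^{1/2}w$, for a basis $w$ of $W$. The matrices $G_t$ are bounded by Lemma \ref{limit}. So if $T_t$ is the Taylor polynomial of degree two of $h_t$ at $0$, then $h_t-T_t=O(t^3)$ on the circle of radius $t$. At the point $(t\cos\theta,t\sin\theta)$ we have $h_t=O(t^{5/2})$ by assumption, and therefore $|T_t|^2-f_t=O(t^{11/2})$.

It follows that $g(\cos\theta,\sin\theta)+c$ is the pointwise limit of the functions $t^{-5}|T_t(t\cos\theta,t\sin\theta)|^2$. These are trigonometric polynomials of degree at most four, and hence so is their limit. The coefficient of $e^{5i\theta}$ in $g(\cos\theta,\sin\theta)$ is $2^{-5}g(1,-i)$. Thus $g(1,-i)=0$, which proves the claim since $g$ is real.
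\end{proof}

On a curved surface, a quartic polynomial can vanish to order exactly five. This gives the first application.

\begin{Thm}\label{curved}
Let $S\subseteq\R^n$ be a semialgebraic set of dimension two. If $S$ contains a connected Nash surface $M$ that does not lie in a plane, then $P_4(S)$ is not a shadow.
\end{Thm}

\begin{proof}
Suppose it is, and take $W$ from Proposition \ref{sos}. The second fundamental form of $M$ is nonzero on a nonempty open subset of $M$. The closure of $S\setminus M$ meets $M$ in dimension at most one. So this open subset contains a point near which $S$ equals $M$ and the functions in $W$ are analytic.

Choose affine coordinates $(x,y,z_1,\ldots,z_{n-2})$ centered at this point, such that $S$ is locally a graph $z=\phi(x,y)$ with $\phi(0)=0$ and $d\phi(0)=0$, and such that the quadratic part $Q$ of $\phi_1$ is nonzero. After a linear change of $x,y$, the form $Q$ is not a multiple of $x^2+y^2$. Put $\rho^2=x^2+y^2+|z|^2$. There is $c_0>0$ with $|z_1|\leq c_0\rho^2$ on $S$ near $0$. Consider the quartics
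$$f_t=(\rho^2-t^2)^2+x^3z_1+32c_0t^5.$$
If $\rho\geq2t$, then $(\rho^2-t^2)^2\geq\frac9{16}\rho^4$ and $|x^3z_1|\leq\frac12\rho^4$. If $t$ is small, then at points of $S$ with $\rho\leq2t$ we have $|x^3z_1|\leq32c_0t^5$. So $f_t\in P_4(S)$ for small $t$.

On the graph over the circle $x^2+y^2=t^2$ we have $\rho^2-t^2=O(t^4)$, and thus
$$f_t=x^3Q(x,y)+32c_0t^5+O(t^6).$$
Since $x^2+y^2$ does not divide $x^3Q$, this contradicts Lemma \ref{circle}.
\end{proof}

In dimension four the same can be done with cubics. One boundary coordinate is used to complete a square, which supplies the missing quartic term.

\begin{Thm}\label{four}
If $K\subseteq\R^4$ is a strictly convex semialgebraic body, then $P_3(K)$ is not a shadow.
\end{Thm}

\begin{proof}
Suppose it is, and take $W$ from Proposition \ref{sos}. Choose an open piece of $\partial K$ which is a Nash manifold, and on which the restrictions of the functions in $W$ are analytic. By strict convexity the Gauss map is injective on this piece. By the constant rank theorem it has full rank at some point, and there the second fundamental form is definite. In suitable affine coordinates $(x,y,v,z)$ centered at this point we have $z>0$ on $K\setminus\{0\}$, and $K$ is given near $0$ by
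$$z\geq\phi(x,y,v)=x^2+4y^2+v^2+\phi_3(x,y,v)+\cdots,$$
where $\phi_3$ is a cubic form and the dots are terms of higher order.

Put $r^2=x^2+y^2$ and $B=4x^2+y^2$. For $\kappa\in\{0,1\}$ and $0<t\leq1$ consider the cubics
$$f_t=v^2+6vxy+zB-8t^2r^2+4t^4+\kappa xz^2+\lambda z^3+ct^5,$$
with constants $\lambda\geq1$ and $c$ to be chosen. Near $0$ write $u=z-\phi$ and $s=v+3xy$. The identity $(x^2+4y^2)B=4r^4+9x^2y^2$ gives
\begin{equation}\label{expand}
f_t=s^2+4(r^2-t^2)^2+(\phi-x^2-4y^2)B+uB+\kappa xz^2+\lambda z^3+ct^5.
\end{equation}
On $K$ near $0$ we have $0\leq u\leq z$ and $z^2\leq2u^2+2\phi^2$. For a suitable constant $C$ we also have
$$(\phi-x^2-4y^2)B\geq-Cr^5,\qquad2|x|u^2\leq uB+z^3,\qquad2|x|\phi^2\leq Cr^5+s^2.$$
The first estimate holds since $\phi-x^2-4y^2=v^2+O(r^3+|v|^3)$. The second follows from $2|x|u^2\leq ux^2+u^3$, and the third from $\phi=O(r^2+s^2)$. So there is an open neighborhood $U$ of $0$, independent of $t,c,\lambda$, such that
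$$f_t\geq4(r^2-t^2)^2-2Cr^5+ct^5\quad\mbox{on }K\cap U.$$
Shrink $U$ so that $Cr\leq1$ on it, and put $c=64C$. The right hand side is then nonnegative: for $r\geq2t$ the first term is at least $\frac94r^4$, and for $r\leq2t$ the last term is at least $2Cr^5$. On the compact set $K\setminus U$ the coordinate $z$ has a positive lower bound. So for large $\lambda$ we get $f_t\in P_3(K)$ for all $t\leq1$ and both values of $\kappa$.

Now restrict to the analytic surface $s=u=0$ in $\partial K$, with coordinates $x,y$. On the circle $r=t$, equation \eqref{expand} becomes
$$f_t=\phi_3(x,y,0)B+\kappa x(x^2+4y^2)^2+ct^5+O(t^6).$$
Apply Lemma \ref{circle} for $\kappa=0$ and for $\kappa=1$, and subtract. We find that $x^2+y^2$ divides $x(x^2+4y^2)^2$, a contradiction.
\end{proof}

\subsection{Half-Planes}

For flat surfaces we work at the boundary. The functions in $W$ can have fractional powers there, but only in the direction transversal to the boundary. Let $\mathcal R$ be the ring of finite real linear combinations of the functions $x^iu^\mu$ on $\R\times(0,\infty)$, where $i\in\N$ and $\mu\in\Q$.

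\begin{Lemma}\label{quartic}
The quartic $F(x,u)=(x^2-u^2)^2+u-x+1$ satisfies $F\geq\frac12$ for $u\geq0$, but it is not a sum of squares in $\mathcal R$.
\end{Lemma}

\begin{proof}
Let $u\geq0$ and $s=x-u$. If $s\leq0$, then $F\geq1$. If $s>0$, then $x+u\geq s$, so
$$F\geq s^4-s+1=(s^2-\tfrac12)^2+(s-\tfrac12)^2+\tfrac12.$$
Suppose $F=|h|^2$ for a vector $h$ with entries in $\mathcal R$. Terms of lowest or highest order in $u$ cannot cancel in a sum of squares. So no negative exponent $\mu$ occurs in $h$. Put $a(u)=h(u,u)$ and $b(u)=h(-u,u)$. Then $|a|^2=1$ and $|b|^2=1+2u$. Hence $a$ is constant, while $u^{1/2}$ occurs in $b$. But only monomials $x^iu^\mu$ with odd $i$ contribute to $a-b$, so all exponents in $a-b$ are at least one. This is a contradiction.
\end{proof}

\begin{Thm}\label{flat}
Let $E_1,\ldots,E_k\subseteq\R^n$ be distinct planes, and let $S_j$ be the closure of a nonempty open semialgebraic subset of $E_j$. Let $S=S_0\cup S_1\cup\cdots\cup S_k$, where $S_0$ is semialgebraic of dimension at most one. If $S_1\neq E_1$, then $P_4(S)$ is not a shadow.
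\end{Thm}

\begin{proof}
Suppose it is, and take $W$ from Proposition \ref{sos}. The boundary of $S_1$ in $E_1$ separates two nonempty open sets, so it has dimension one. We can choose a Nash arc $\Gamma$ in it such that, near each point of $\Gamma$, the set $S_1$ is one closed side of $\Gamma$, the set $S_0$ is contained in $\Gamma$, and each $E_j$ with $j\geq2$ either contains $\Gamma$ or is absent.

At a point of $\Gamma$ choose affine coordinates $(x,y,z)\in\R\times\R\times\R^{n-2}$ such that $E_1=\{z=0\}$ and $S_1$ is locally given by $y\geq\phi(x)$, with $\phi(0)=\phi'(0)=0$. Put $u=y-\phi(x)$. We use Puiseux's theorem with a parameter \cite{Paw}: if the point avoids a finite subset of $\Gamma$, then each function in $W$ is, for small $|x|$ and small $u>0$, a power of $u$ times a convergent power series in $x$ and $u^{1/N}$, for some $N$. Fix such a point.

Give $x$ and $u$ degree one. The part of lowest degree of each of these series lies in $\mathcal R$. By Gaussian elimination, the space of series coming from $W$ has a basis $w_1,\ldots,w_l$ whose lowest parts $\bar w_1,\ldots,\bar w_l$ are linearly independent. Let $e_i$ be the degree of $\bar w_i$, and let $\overline W\subseteq\mathcal R$ be the span of the $\bar w_i$. For all $x\in\R$ and $u>0$ we have
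\begin{equation}\label{initial}
t^{-e_i}w_i(tx,tu)\to\bar w_i(x,u)\qquad(t\to0).
\end{equation}

If some $E_j$ with $j\geq2$ contains $\Gamma$, then $E_j\cap E_1$ is the $x$-axis. So there is $c>0$ with $|y|\leq c|z|$ on all these planes. Hence every limit of points $p_\nu/t_\nu$, with $p_\nu\in S$ and $t_\nu\to0^+$, lies in $D=\{y\geq-c|z|\}$. Since $F(x,y)=F(x,-y)+2y$, Lemma \ref{quartic} gives $F(x,y)\geq\frac12-2c|z|$ on $D$. So for a large constant $\lambda$ and every $\eta>0$, the quartic
$$F_\eta=F(x,y)+\lambda|z|^4+\eta(x^2+y^2)^2$$
is positive on $D$. Its leading form is positive definite, so $\{F_\eta\leq0\}$ is a compact set disjoint from $D$. It follows that $f_t(p):=F_\eta(p/t)$ belongs to $P_4(S)$ for small $t$.

At the point $(tx,\phi(tx)+tu,0)\in S_1$, the value of $f_t$ tends to $F_\eta(x,u,0)$. By \eqref{initial} and Lemma \ref{limit} we obtain $F+\eta(x^2+u^2)^2\in\sum\overline W{}^2$. The space $\overline W$ does not depend on $\eta$, so also $F\in\sum\overline W{}^2$. This contradicts Lemma \ref{quartic}.
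\end{proof}

\subsection{Corners}

For the last obstruction we use cones and forms. Given $\omega,p\in\R^m$ and $t>0$, write $t^\omega=(t^{\omega_1},\ldots,t^{\omega_m})$ and $t^\omega p=(t^{\omega_1}p_1,\ldots,t^{\omega_m}p_m)$.

\begin{Def}
A closed convex cone $C\subseteq\R^m$ has an \textit{asymptotic corner} if the following holds in suitable linear coordinates, for some $\omega\in\R^m$ with $\Q$-linearly independent entries. For all small $t>0$ the point $t^\omega$ lies in $C$, and the $m$ points obtained from it by changing one sign do not.
\end{Def}

For a finite set $A\subseteq\Q^m$, let $W_A$ be the span of the functions $x^a$, $a\in A$, on the open orthant. When $C$ is the orthant, the next result follows from Bodirsky, Kummer and Thom \cite[Theorem 3.15]{BKT}. We reach the orthant from $C$ by a projective degeneration, an idea that goes back to Benz\'ecri \cite{Ben}.

\begin{Prop}\label{monomials}
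Let $C\subseteq\R^m$ be a closed convex semialgebraic cone with an asymptotic corner. Suppose that the forms of degree $d$ nonnegative on $C$ form a shadow. Then there is a finite set $A\subseteq\Q^m$ such that every form of degree $d$ nonnegative on $\R^m_{\geq0}$ lies in $\sum W_A^2$.
\end{Prop}

\begin{proof}
Let $p$ have nonzero entries. Along the curve $t^\omega p$, with $t\to0$, a nonzero polynomial has a single dominant monomial, which does not depend on $p$. So a semialgebraic set either contains $t^\omega p$ for all small $t$ or for no small $t$, and which case occurs depends only on the signs of the entries of $p$.

In particular, the germs of semialgebraic functions along $t^\omega$ form an ordered field, which is algebraic over $\R(X_1,\ldots,X_m)$. In a polynomial equation for a nonzero germ $w$, two terms must have the same order of magnitude. So for some $a\in\Q^m$, the germ $w/x^a$ is bounded and bounded away from zero. It converges, since it can be compared with every real constant.

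Take $W$ from Proposition \ref{sos}. By Gaussian elimination, $W$ is spanned by functions with zero germ and by functions $w_i$ with germs $(1+o(1))x^{a_i}$, where the $a_i$ are distinct. Let $A$ be the set of these exponents. The conditions $w=0$ and $|w_i-x^{a_i}|\leq\eta x^{a_i}$ are semialgebraic. So for every $p$ in the open orthant, the functions with zero germ vanish at $t^\omega p$ for small $t$, and
\begin{equation}\label{toric}
t^{-\langle\omega,a_i\rangle}w_i(t^\omega p)\to p^{a_i}\qquad(t\to0).
\end{equation}

Let $f$ be a form of degree $d$ that is positive on $\R^m_{\geq0}\setminus\{0\}$. We claim that $f_t(x):=f(t^{-\omega}x)$ is nonnegative on $C$ for small $t$. Otherwise there are $t_\nu\to0$ and unit vectors $q_\nu\in C_\nu:=t_\nu^{-\omega}C$ that converge to some $q$ with $f(q)\leq0$. Then $q_i<0$ for some $i$. Choose $p$ with $q_i<p_i<0$ and $p_j>\max(q_j,0)$ for $j\neq i$. The point $p-q$ is interior to a simplex with vertices in the open orthant, and these vertices lie in $C_\nu$ for large $\nu$. So $p-q_\nu\in C_\nu$, and hence $p\in C_\nu$, for large $\nu$. But $p$ has exactly one negative entry, so $t^\omega p\notin C$ for small $t$. This proves the claim.

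Since $f_t(t^\omega p)=f(p)$, Lemma \ref{limit} and \eqref{toric} give $f\in\sum W_A^2$. A form that is merely nonnegative on the orthant is a limit of such forms $f$, so it lies in $\sum W_A^2$ as well.
\end{proof}

The counterexample in \cite{BKT} is a single form which lies in no $\sum W_A^2$. For cubics we use instead that one set $A$ has to serve a whole family.

\begin{Lemma}\label{cubic}
For $\epsilon>0$ the cubic
$$f_\epsilon=(1-x-y)^2-2\epsilon\,xy(1-x-y)+\epsilon^2$$
is nonnegative on $\R^2_{\geq0}$. For each finite $A\subseteq\Q^2$ we have $f_\epsilon\notin\sum W_A^2$ for all sufficiently small $\epsilon$.
\end{Lemma}

\begin{proof}
Put $L=1-x-y$. Where $L\leq0$, all three terms of $f_\epsilon$ are nonnegative. Where $L\geq0$ we have $xy\leq1$, and $f_\epsilon=(L-\epsilon xy)^2+\epsilon^2(1-x^2y^2)$.

Suppose that $f_\epsilon=|h_\epsilon|^2$ along a sequence $\epsilon\to0$, with vectors $h_\epsilon$ of length $|A|$ over $W_A$. Extreme terms cannot cancel in a sum of squares, so the exponents occurring in $h_\epsilon$ satisfy $a_1,a_2\geq0$ and $a_1+a_2\leq\frac32$. Let $N$ be an even common denominator for $A$, and substitute $x=u^N$, $y=v^N$. The entries of $h_\epsilon$ then lie in $U=\R[u,v]_{3N/2}$. Their coefficients are bounded, by Lemma \ref{limit}.

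The polynomial $L=1-u^N-v^N$ is irreducible, so it divides every polynomial that vanishes on the arc $\Gamma=\{L=0,\ u>0,\ v>0\}$. Choose a complement $U'$ of $L\cdot\R[u,v]_{N/2}$ in $U$, and write
$$h_\epsilon=LE_\epsilon+\epsilon H_\epsilon,$$
where $H_\epsilon$ has entries in $U'$. Then $E_\epsilon$ is bounded. On $\Gamma$ we have $f_\epsilon=\epsilon^2$, and thus $|H_\epsilon|=1$. Restriction to $\Gamma$ is injective on $U'$, so $H_\epsilon$ is bounded too. Pass to a subsequence with $E_\epsilon\to E$ and $H_\epsilon\to H$, and consider the identity
\begin{equation}\label{compare}
L^2-2\epsilon u^Nv^NL+\epsilon^2=L^2|E_\epsilon|^2+2\epsilon L\langle E_\epsilon,H_\epsilon\rangle+\epsilon^2|H_\epsilon|^2.
\end{equation}
Letting $\epsilon\to0$ gives $|E|^2=1$. So the polynomial vector $E$ is constant, and $\langle E,H\rangle$ has degree at most $3N/2$.

Now differentiate \eqref{compare} with respect to $u$, restrict to $\Gamma$, divide by $2\epsilon\,\partial_uL$ and let $\epsilon\to0$. This yields $u^Nv^N+\langle E,H\rangle=0$ on $\Gamma$. So $L$ divides this polynomial. Comparing leading forms, $u^N+v^N$ divides $u^Nv^N$, which is false.
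\end{proof}

\begin{Thm}\label{corner}
Let $C\subseteq\R^m$ be a closed convex semialgebraic cone with an asymptotic corner. If $m\geq3$, the cubic forms nonnegative on $C$ do not form a shadow. If $m\geq5$, the same holds for quadratic forms.
\end{Thm}

\begin{proof}
In the first case apply Proposition \ref{monomials} to the forms $X_1^3f_\epsilon(X_2/X_1,X_3/X_1)$, and set all variables except $X_2,X_3$ equal to one. The result contradicts Lemma \ref{cubic}. In the second case use the Horn form
$$(X_1+\cdots+X_5)^2-4(X_1X_2+X_2X_3+X_3X_4+X_4X_5+X_5X_1),$$
and set any further variables equal to one. This form is nonnegative on the orthant, and lies in $\sum W_A^2$ for no finite $A\subseteq\Q^5$, see \cite[Example 3.4]{BKT}.
\end{proof}

\section{The classification}

We now compare the obstructions with the constructions from Section 3. We begin with arbitrary semialgebraic sets. The case $d\geq6$ is Scheiderer's, and is included to give the full statement.

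\begin{Thm}\label{main1}
Let $S\subseteq\R^n$ be semialgebraic and $d\geq4$. The following are equivalent:
\begin{itemize}
\item[(i)] $\overline{\conv(f(S))}$ is a shadow for every polynomial map $f$ of degree at most $d$.
\item[(ii)] $P_d(S)$ is a shadow.
\item[(iii)] Either $\dim S\leq1$, or $d\leq5$ and $\overline S$ is the union of finitely many planes and a semialgebraic set of dimension at most one.
\end{itemize}
\end{Thm}

\begin{proof}
The equivalence of (i) and (ii) was explained in Section 3.1. Condition (iii) implies (ii) by Remark \ref{basic}, Theorem \ref{sch}(i) and Proposition \ref{positive}(i).

Assume (ii), with $S$ closed and $\dim S\geq2$. Theorem \ref{sch}(ii) gives $\dim S=2$ and $d\leq5$. By Remark \ref{basic}, $P_4(S)$ is a shadow. Partition $S$ into finitely many connected Nash manifolds. By Theorem \ref{curved}, each two-dimensional one is an open subset of a plane. Let $E_1,\ldots,E_k$ be the distinct planes that occur, and let $S_j$ be the closure of the union of the two-dimensional pieces in $E_j$. Theorem \ref{flat} shows that $S_j=E_j$ for every $j$.
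\end{proof}

Next we treat polyhedra. A nonempty polyhedron is affinely isomorphic to a product $\R^k\times\Pi$, where the polyhedron $\Pi$ contains no line. In degree one the cone $P_d$ is polyhedral, so we assume $d\geq2$.

\begin{Thm}\label{main2}
Let $S=\R^k\times\Pi$, where $\Pi$ is a nonempty polyhedron of dimension $r$ that contains no line, and let $d\geq2$. Then $P_d(S)$ is a shadow if and only if one of the following holds:
\begin{itemize}
\item[(i)] $d=2$ and $r\leq3$;
\item[(ii)] $d=3$ and $r\leq1$;
\item[(iii)] $d\in\{4,5\}$ and $S$ is a plane;
\item[(iv)] $\dim S\leq1$.
\end{itemize}
In particular, for a polytope $S$ of dimension $n\geq2$, the cone $P_d(S)$ is a shadow if and only if $d=2$ and $n\leq3$.
\end{Thm}

\begin{proof}
For $d\geq4$ this is Theorem \ref{main1}. For $d=2,3$ the positive cases are in Proposition \ref{positive}. By Remark \ref{basic} it remains to show that $P_2(\Pi)$ is not a shadow for $r\geq4$, and that $P_3(\Pi)$ is not a shadow for $r\geq2$.

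Assume $\Pi\subseteq\R^r$, put $m=r+1$, and let $C\subseteq\R^m$ be the closed cone generated by $\{1\}\times\Pi$. Homogenization identifies $P_d(\Pi)$ with the cone of forms of degree $d$ nonnegative on $C$. By Theorem \ref{corner} it suffices to find an asymptotic corner.

The cone $C$ is polyhedral and pointed, so it has faces $\{0\}=F_0\subset F_1\subset\cdots\subset F_m=C$ with $\dim F_j=j$. Choose linear forms $x_j$, nonnegative on $C$, with $C\cap\{x_j=0\}=F_{j-1}$. Choose also $v_j\in F_j\setminus F_{j-1}$. Then $x_j(v_j)>0$, and $x_i(v_j)=0$ for $i>j$. So the $x_j$ are coordinates, and no point of $C$ has a negative coordinate. Let $\omega_1<\cdots<\omega_m$ be $\Q$-linearly independent. Solving the triangular system $t^\omega=\sum_j\lambda_jv_j$ gives $\lambda_j=(1+o(1))\,t^{\omega_j}/x_j(v_j)$. So $t^\omega\in C$ for small $t$.
\end{proof}

A form is \textit{copositive} if it is nonnegative on the orthant. Taking a simplex for $S$ we obtain:

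\begin{Cor}
Let $m\geq3$ and $d\geq2$. The cone of copositive forms of degree $d$ in $m$ variables is a shadow if and only if $d=2$ and $m\leq4$.
\end{Cor}

The cases not covered by \cite{Dia,Sch2,BKT} are $(m,d)=(3,3)$, $(3,4)$, $(3,5)$ and $(4,3)$. The obstruction for cubics also reaches well beyond polyhedra.

\begin{Thm}\label{main3}
Let $K\subseteq\R^n$ be a semialgebraic convex body, with $n\geq2$. If $P_3(K)$ is a shadow, then $n\leq3$, the body $K$ is strictly convex, and each boundary point has a unique supporting hyperplane, so that $\partial K$ is $C^1$.
\end{Thm}

\begin{proof}
Suppose that $\partial K$ contains a segment, or a point with two supporting hyperplanes. Then some affine image $K'\subseteq\R^2$ of $K$ is a convex body with the same property. In the first case map $K$ by the equation of a supporting hyperplane through the segment, together with a linear function that is not constant on the segment. In the second case use the equations of the two hyperplanes.

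We claim that there are affine coordinates and an irrational $\kappa>1$ such that, for small $t>0$,
$$(t,t^\kappa)\in K',\qquad(-t,t^\kappa)\notin K',\qquad(t,-t^\kappa)\notin K'.$$
In the first case assume $K'\subseteq\{y\geq0\}$ and $K'\cap\{y=0\}=[0,1]\times\{0\}$. Then $K'$ contains a triangle over this segment, so the first and the last condition hold for every $\kappa>1$. The \L ojasiewicz inequality gives $\max(-x,0)^l\leq cy$ on $K'$, for some $l\geq1$ and $c>0$. So the middle condition holds for $\kappa>l$.

In the second case put the point at the origin, and arrange that the closed cone generated by $K'$ is $\R^2_{\geq0}$. The last two conditions are then clear. Every ray in the open quadrant has an initial segment in $K'$. So $(t,t)\in K'$ for small $t$, and $\psi(x)=\min\{y\mid(x,y)\in K'\}$ is $o(x)$. Being semialgebraic, $\psi$ is $O(x^{1+\delta})$ for some $\delta>0$. So the first condition holds for $1<\kappa<1+\delta$.

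By the claim, the cone over $\{1\}\times K'$ has an asymptotic corner: take $\omega=(\alpha,\alpha+1,\alpha+\kappa)$ with $1,\alpha,\kappa$ linearly independent over $\Q$. This contradicts Theorem \ref{corner} and Remark \ref{basic}.

Finally suppose $n\geq4$, and project $K$ to a convex body $K''\subseteq\R^4$. Then $P_3(K'')$ is a shadow. So $K''$ is strictly convex by what we have just proved, and this contradicts Theorem \ref{four}.
\end{proof}

\begin{Ex}
(i) Hildebrand \cite{Hil} has shown that $P_3(S)$ is a shadow for the unit sphere $S\subseteq\R^3$. By Remark \ref{basic} the same holds for a disk. By Theorem \ref{main1} both sets fail in degree four. So the assumption $d\geq4$ in that theorem cannot be dropped.

(ii) Let $K$ be the convex hull of the two unit disks centered at $(\pm1,0)$. In \cite[Section 4]{GN} it appears as an exact Lasserre relaxation with non-exposed faces. By (i), the cubics nonnegative on the union of the two disks form a shadow. By Theorem \ref{main3}, the cubics nonnegative on $K$ do not. The same failure occurs for every semialgebraic convex body with a non-exposed face, since its boundary contains a segment.
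\end{Ex}

For convex bodies and degrees at least three, only the following case is left undecided by our results.

\begin{Question}
For which strictly convex semialgebraic bodies $K$ with $C^1$ boundary in $\R^2$ or $\R^3$ is $P_3(K)$ a shadow?
\end{Question}

\end{document}
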